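# Cubic Regularization Without a First Order Oracle: Nearly Tight Dimension-Dependent Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic cubic regularization uses oracles of orders zero, one and two. We study the cost of giving up the middle one. Suppose a function on $\mathbb R^n$ has an $L_H$-Lipschitz Hessian and initial gap at most $\Delta$, with both constants known, and let $N=\Delta\sqrt{L_H}\,\epsilon^{-3/2}$. A randomized cubic regularization method finds an $\epsilon$-stationary point with probability $2/3$ from $O(n+n^{1/4}N)$ sufficiently accurate function values and Hessians. Our main result is that, when $n$ exceeds a constant multiple of $\log^2(2+N)$, no algorithm improves on this by more than a factor $O(\log^{1/4}n)$, even with exact oracles. In the same range, the deterministic complexity is $\Theta(n+n^{1/2}N)$. The bounds extend to Hessians priced anywhere between $1$ and $n$ function values.

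**Keywords:** nonlinear optimization, cubic regularization, oracle complexity, lower bounds, stochastic oracles, Gaussian random fields.

## 1. Introduction

We seek an $\epsilon$-stationary point, that is, a point with $\|\nabla\phi(x)\|\le\epsilon$, for the problem
$$\min_{x\in\mathbb R^n}\phi(x).$$

**Assumption 1** The function $\phi\in C^2(\mathbb R^n)$ has a Lipschitz gradient (with any constant) and an $L_H$-Lipschitz Hessian, and $\phi(0)-\inf\phi\le\Delta$.

Throughout, $N=\Delta\sqrt{L_H}\,\epsilon^{-3/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Matrices and tensors carry the operator norm.

Scheinberg and Xie [10] build their stochastic adaptive cubic method on three separate oracles, for values, gradients and Hessians. In their formulation a Hessian call does not come with a gradient. This suggests a question: *what is the complexity of the problem if the first order oracle is removed?* We keep the other two, in the following form. Both guarantees hold conditionally on the past.

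**Stochastic zeroth order oracle (SZO).** On input $x$, it returns $f(x)$ with $\mathbb E|f(x)-\phi(x)|^2\le\epsilon_0^2$. The oracle of [10] with parameters $(\epsilon_f,\nu,b)$ has this property with $\epsilon_0=\epsilon_f+2(\nu+b)$.

**Stochastic second order oracle (SSO).** On input $(x,M,\delta)$, it returns a symmetric matrix $H(x)$ such that $\|H(x)-\nabla^2\phi(x)\|\le M$ with probability at least $1-\delta$.

A value costs $1$ and a Hessian costs $\rho\in[1,n]$, so $\rho=1$ counts oracle calls. An algorithm knows $n,\rho,\Delta,L_H,\epsilon$. It may query arbitrary points adaptively and output any point. Its cost is the largest total it can spend in one run.

For exact oracles, let $\mathsf R$ be the least cost of a randomized algorithm that outputs an $\epsilon$-stationary point with probability at least $2/3$ for every $\phi$ satisfying Assumption 1. Let $\mathsf D$ be the corresponding deterministic cost.

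**Related work.** With gradients and Hessians, cubic regularization needs $O(N)$ calls [6, 9], and this is optimal in high dimension [5]. When $L_H$ is known, the zeroth order oracle can be dropped at no cost.

The effect of dropping the second order oracle is also understood. Following [1, 7], Wu et al. [12] derive a deterministic $O(n+n^{1/3}N)$ bound from a method of Chen, Liu, Luo and Zhang. They prove a matching randomized lower bound for large $N$ and $C\log N\le n\le N^{3/2}$.

We know of no lower bound designed for the remaining case. Those in [5, 12] supply a gradient with every query, so for $\rho=1$ they give only $\Omega(N)$. On the algorithmic side, taking finite differences at every iteration costs $O(nN)$.

Arjevani et al. [3] update gradient estimates by integrating Hessians at equally spaced nodes. Our deterministic upper bound is a direct adaptation of their estimator. Our randomized upper bound replaces its nodes by classical stratified sampling [4]. Unbiased Hessian corrections at a random point appear in [11]. Deterministic and randomized quadrature are used in [13] to replace function values by gradients.

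**Our contributions.** For $1\le\rho\le n$ and $n\ge C\log^2(2+N)$ we prove
$$c\left(n+\frac{n^{1/4}\rho^{3/4}N}{\log^{1/4}(2n/\rho)}\right)\le\mathsf R\le C\big(n+n^{1/4}\rho^{3/4}N\big),\qquad \mathsf D=\Theta\big(n+\sqrt{n\rho}\,N\big).$$

The lower bounds are the main contribution. Hard instances usually hide directions in a space whose dimension is much larger than the number of queries [5]. That is not possible here, since the dimension is the quantity we want to measure. For $\rho=1$, a direction in $\mathbb R^n$ must survive $cn$ exact Hessian queries, each returning about $n^2/2$ real numbers.

We achieve this with a Gaussian sum of ridge functions. It changes the gradient very little, but reduces every Hessian to weak noisy measurements of the hidden direction. We then run many such problems in sequence in the same coordinates, using a binary tree of small registers. The idea of saving dimension with a hierarchy of registers comes from [12]. We give a self-contained version suited to our masks. The deterministic bound uses a resisting oracle in the sense of [8].

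The proofs are given in the appendices.

## 2. Cubic regularization with transported gradients

Set
$$r=\sqrt{\frac{\epsilon}{2L_H}},\qquad \tau^2=\frac{\epsilon}{100\sqrt n\,L_H},\qquad J=\lceil100N\rceil .$$
The method has two variants.

| Variant | Period $R$ | Nodes $q$ | Offsets $\theta_{k,j}$ |
|---|---|---|---|
| Randomized | $\lceil (n/\rho)^{3/4}\rceil$ | $\lceil22R^{1/3}\rceil$ | independent, uniform on $[0,1]$ |
| Deterministic | $\lceil (n/\rho)^{1/2}\rceil$ | $100R$ | $0$ |

Every SSO call uses $M=\epsilon/(600Rr)$ and $\delta=1/(10J(q+1))$.

> **Algorithm 1: Cubic regularization from values and Hessians**
>
> Start at $x_0=0$. For $k=0,\dots,J-1$:
>
> 1. **Refresh.** If $R$ divides $k$, set $g_k$ to the central difference estimate of $\nabla\phi(x_k)$ with step $\tau$, using $2n$ SZO calls.
> 2. **Step.** Obtain $H_k=H(x_k)$. Let $s_k$ be a global minimizer of $g_k^Ts+\frac12s^TH_ks+\frac{L_H}3\|s\|^3$. Set $\bar s_k=\min\{1,r/\|s_k\|\}s_k$ and $x_{k+1}=x_k+\bar s_k$.
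> 3. **Transport.** Set
> $$g_{k+1}=g_k+\frac1q\sum_{j=1}^qH\Big(x_k+\frac{j-\theta_{k,j}}q\,\bar s_k\Big)\bar s_k .$$
>
> The randomized variant outputs a uniformly chosen point among $x_1,\dots,x_J$. The deterministic variant outputs $x_{k+1}$ for the first $k$ with $\|s_k\|\le r$.

**Inequality 1 (Admissible noise in the values)**
$$\epsilon_0\le\frac{\epsilon^{3/2}}{6000\,n^{3/4}\sqrt{L_H}}.$$

**Proposition 1** *Let Assumption 1 hold and let $1\le\rho\le n$.*

*(i) Under Inequality 1, the randomized variant outputs an $\epsilon$-stationary point with probability at least $2/3$, at cost $O(n+n^{1/4}\rho^{3/4}N)$.*

*(ii) With exact oracles, the deterministic variant outputs an $\epsilon$-stationary point at cost $O(n+\sqrt{n\rho}\,N)$.*

**Remark 2** Unlike the method of [10], Algorithm 1 uses $L_H$ and $\Delta$. It also asks for Hessian accuracy of order $\sqrt{L_H\epsilon}/R$, which is finer by a factor $R$ than a cubic step alone requires.

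## 3. Elements of the lower bound analysis

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For vectors $v,y$ of the same dimension, write
$$\langle y\rangle=\sqrt{1+\|y\|^2},\qquad \zeta_v(y)=2v^Ty-\langle y\rangle .$$
We say that $y$ **misses** $v$ if $v^Ty\le\|y\|/2$. In that case $\zeta_v<0$ in a neighborhood of $y$.

Let $\Omega=[0,1]\times\{z\in\mathbb R^p:\|z\|\le5\}$. Let $\eta\in(0,1)$ be a small absolute constant, fixed in Appendix B.

**Definition 3 (Key)** A *key* is a vector $w\in\mathbb R^p$ together with a smooth *mask* $\psi:\mathbb R\times\mathbb R^p\to\mathbb R$ satisfying $\psi(0,\cdot)=0$. We associate with it the function
$$\Psi(t,z)=t\,w^Tz+\psi(t,z).$$
For $S\ge1$, the key is *$S$-admissible* if $0.9\le\|w\|\le1.1$ and, on $\Omega$,
$$\|\nabla\psi\|\le\eta,\qquad\|D^2\psi\|\le S,\qquad\|D^3\psi\|\le S.$$

**The hard function.** Take a complete binary tree with $T=2^\ell$ leaves, numbered from left to right. Internal node $j$ is the lowest common ancestor of leaves $j$ and $j+1$. Leaf $i$ carries a key $(w_i,\psi_i)$, and internal node $j$ carries a unit vector $v_j\in\mathbb R^d$. The variable is
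$$x=(z,y_1,\dots,y_\ell)\in\mathbb R^p\times(\mathbb R^d)^\ell .$$
All leaves share the register $z$, and all nodes of height $k$ share the register $y_k$. We say that $x$ misses $w_i$ or $v_j$ if the corresponding register does.

Fix a smooth $\mu\ge0$ that is supported in $[-3,2]$, is nondecreasing on $(-\infty,1]$, and has $\mu'\ge2$ on $[-2,1]$. Put
$$\Lambda=2+\|\mu'\|_\infty,\qquad \beta_k=2^{1+k/2},\qquad \lambda_k(\zeta)=\Lambda\int_0^\zeta\chi(u)\chi(3\beta_k+1-u)\,du,$$
$$\Delta_0=22,\qquad\Delta_k=2\Delta_{k-1}+\|\mu\|_\infty+\Lambda(3\beta_k+1).$$
Then $\Delta_k\le C2^k$.

Each node has a *potential* $U$ and a *completion flag* $K\in[0,1]$. At a leaf with vector $w$,
$$U=-\chi(5-\|z\|)\,(2w^Tz+11),\qquad K=\chi(\zeta_w(z)).\tag{1}$$
At a node of height $k\ge1$ with vector $v$ and children $\mathrm L,\mathrm R$, write
$$\zeta=\zeta_v(y_k),\qquad\sigma_1=\chi(\zeta/\beta_k-1),\qquad\sigma_2=\chi(\zeta/\beta_k-2),\qquad G=\Delta_{k-1}\sigma_1+\lambda_k(\zeta),$$
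and define
$$U=(1-\sigma_1)U_{\mathrm L}+\sigma_2U_{\mathrm R}-\mu(\zeta)K_{\mathrm L}-G,\qquad K=\sigma_2K_{\mathrm R}.\tag{2}$$
Completing the left problem creates a force that moves $y_k$ along $v$. This motion switches the left problem off and then switches the right problem on.

Give the root the weight $\omega=1$. Give the children of a node of weight $\omega$ the weights $\omega(1-\sigma_1)$ and $\omega\sigma_2$. Let $t_i(x)$ be the weight of leaf $i$ multiplied by $\chi(5-\|z\|)$. With $W_k=\langle z\rangle+\sum_{j\le k}\langle y_j\rangle$, the hard function is
$$\Phi(x)=W_\ell(x)+U_{\rm root}(x)-2\sum_{i=1}^T\psi_i(t_i(x),z).\tag{3}$$

Let $\Phi^{(i)}$ be the function obtained from the same construction when $\zeta_{w_j}$ and $\zeta_{v_j}$ are replaced by the constant $-3$ for all $j\ge i$.

**Proposition 4 (Properties of the hard function)** *If all keys are $S$-admissible, then:*

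*(i) $\Phi(0)-\inf\Phi\le CT$, and $\nabla^2\Phi$ is bounded and $CS$-Lipschitz.*

*(ii) $\|\nabla\Phi(x)\|\le1/8$ implies $K_{\rm root}(x)=1$.*

*For arbitrary keys and $1\le i\le T$:*

*(iii) $\Phi^{(i)}(x)=A_i(x)-2\Psi_i(\bar t_i(x),z)$, where the smooth functions $A_i$ and $\bar t_i$ are determined by $(w_j,\psi_j,v_j)_{j<i}$. Moreover $0\le\bar t_i\le1$, and $\bar t_i=0$ when $\|z\|\ge5$.*

*(iv) If $x$ misses $w_i$ and all $v_j$ with $j\ge i$, then $K_{\rm root}(x)=0$ and $\Phi=\Phi^{(i)}$ near $x$.*

**Definition 5 (Probe)** A *value probe* at $(t,z)\in\Omega$ returns $\Psi(t,z)$. A *curvature probe* returns $\partial_t\Psi(t,z)$ and all derivatives of $\Psi$ of order at least two at $(t,z)$.

If $\mathcal J$ is the Jacobian of $x\mapsto(\bar t_i(x),z)$, then
$$\nabla_x^2\big[\Psi_i(\bar t_i(x),z)\big]=\mathcal J^T(\nabla^2\Psi_i)\mathcal J+(\partial_t\Psi_i)\,\nabla^2\bar t_i .\tag{4}$$
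The vector $\nabla_z\Psi_i\approx t\,w_i$ does not appear here, nor in any higher derivative, because $z$ is linear in $x$. This is why the weights enter (3) as an argument of the mask: multiplying the mask by a weight would expose that vector.

Thus, given the data with indices below $i$, a value or Hessian query to $\Phi^{(i)}$ can be answered with at most one probe of the corresponding type. The next two lemmas say that few probes do not locate $w$.

**Lemma 6 (Random key)** *For all integers $p,m\ge1$ there is a random key with the following properties.*

*(i) With probability at least $1-Ce^{-cp}$ it is $S$-admissible, where $S=Cm^{3/2}\sqrt{\log(2m)}$.*

*(ii) Suppose $z\in\mathbb R^p$ is computed from at most $p/1000$ adaptive probes, of which at most $m$ are curvature probes. Then $z$ misses $w$ with probability at least $1-Ce^{-cp}$.*

**Lemma 7 (Adversarial key)** *Fix at most $p/1000$ probes, of which at most $m$ are curvature probes, where $m\ge1$. There is a $Cm$-admissible key for which all these probes return zero and $w$ is orthogonal to any prescribed $p/1000$ further vectors.*

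## 4. Oracle complexity without gradients

**Theorem 8** *There are absolute constants $c,C,C_0>0$ such that, if $1\le\rho\le n$ and $n\ge C_0\log^2(2+N)$, then*
$$c\left(n+\frac{n^{1/4}\rho^{3/4}N}{\log^{1/4}(2n/\rho)}\right)\le\mathsf R\le C\big(n+n^{1/4}\rho^{3/4}N\big),$$
$$c\big(n+\sqrt{n\rho}\,N\big)\le\mathsf D\le C\big(n+\sqrt{n\rho}\,N\big).$$
*The lower bounds hold for $C^\infty$ objectives, even if a Hessian call returns all derivatives of order at least two.*

**Remark 9**

1. Exact oracles are instances of SZO and SSO, so the lower bounds apply to the stochastic model as well.
2. Take $\rho=1$ and $C_0\log^2(2+N)\le n\le N^{4/3}$. By [12], losing the Hessian oracle costs a factor $n^{1/3}$, with or without randomization. Losing the gradient oracle costs about $n^{1/4}$ with randomization and $n^{1/2}$ without it. Which of the two oracles is more valuable therefore depends on whether the algorithm may randomize.
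3. We leave open the factor $\log^{1/4}(2n/\rho)$ and the range $n<C_0\log^2(2+N)$.

## Appendix A. Proof of Proposition 1

The cost is $2n\lceil J/R\rceil+\rho J(q+1)$, which has the stated order in both variants.

**One step.** Let $e_k=\|g_k-\nabla\phi(x_k)\|+r\|H_k-\nabla^2\phi(x_k)\|$. A global minimizer of the cubic model satisfies $g_k=-As_k$, where $A=H_k+L_H\|s_k\|I\succeq0$ [6, Part I, Theorem 3.1]. Writing $\bar s_k=\alpha s_k$ with $\alpha\in(0,1]$, we have
$$g_k^T\bar s_k+\tfrac12\bar s_k^TH_k\bar s_k=-\big(\alpha-\tfrac{\alpha^2}2\big)s_k^TAs_k-\tfrac{L_H}2\|s_k\|\|\bar s_k\|^2\le-\tfrac{L_H}2\|\bar s_k\|^3 .$$
Taylor's theorem then gives
$$\phi(x_{k+1})\le\phi(x_k)-\tfrac{L_H}3\|\bar s_k\|^3+re_k.\tag{5}$$
If $\|s_k\|>r$, the cubic term in (5) equals $\epsilon r/6$. If $\|s_k\|\le r$, then
$$\|\nabla\phi(x_{k+1})\|\le\|g_k+H_ks_k\|+e_k+\tfrac12L_Hr^2\le\tfrac34\epsilon+e_k.\tag{6}$$
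So a nonstationary $x_{k+1}$ has either $\|s_k\|>r$ or $e_k>\epsilon/4$. With (5), this shows that for every $k$
$$\tfrac{\epsilon r}6\,\mathbb 1\{\|\nabla\phi(x_{k+1})\|>\epsilon\}\le\phi(x_k)-\phi(x_{k+1})+2re_k.\tag{7}$$

**The errors.** For the analysis, replace every SSO answer whose error exceeds $M$ by the exact Hessian. This changes the run with probability at most $J(q+1)\delta=0.1$. There are then four contributions to $e_k$.

- The truncation error of the last refresh is at most $\sqrt nL_H\tau^2/6=\epsilon/600$.
- The noise in that refresh has expected norm at most $\sqrt n\,\epsilon_0/\tau\le\epsilon/600$.
- The SSO errors contribute at most $RrM=\epsilon/600$.
- The quadrature error is a sum of at most $Rq$ terms of the form
$$\frac1q\nabla^2\phi\Big(x_l+\frac{j-\theta_{l,j}}q\bar s_l\Big)\bar s_l-\int_{(j-1)/q}^{j/q}\nabla^2\phi(x_l+u\bar s_l)\bar s_l\,du .$$

Each quadrature term has norm at most $L_Hr^2/q^2=\epsilon/(2q^2)$. In the deterministic variant their sum has norm at most $\epsilon R/(2q)=\epsilon/200$. In the randomized variant they are martingale differences, so their sum has expected norm at most $\epsilon\sqrt R/(2q^{3/2})\le\epsilon/200$. Hence $\mathbb Ee_k\le\epsilon/100$ in (i), and $e_k\le\epsilon/100$ in (ii).

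**Conclusion.** For (i), sum (7) and use $\Delta/(\epsilon r)=\sqrt2N$. The failure probability is at most $6\sqrt2N/J+0.12+0.1<1/3$.

For (ii), each iteration with $\|s_k\|>r$ lowers $\phi$ by at least $\epsilon r/7$. Since $7\sqrt2N<J$, some iteration has $\|s_k\|\le r$, and (6) applies to it. ∎

## Appendix B. Lemmas and the proof of Proposition 4

In the two lemmas below, $0.9\le\|w_i\|\le1.1$ for all $i$. Induction on (1) and (2) then gives $-\Delta_k\le U\le0$ at every node of height $k$.

**Lemma 10** *At a node of height $k$, for every $\gamma\ge0$,*
$$\|\nabla(W_k+U-\gamma K)\|\le\tfrac14\quad\Longrightarrow\quad K=1.$$

**Proof** We use induction on $k$. At a leaf, if $\|z\|<4$, the gradient equals
$$-\big(1+\gamma\chi'(\zeta_w(z))\big)\big(2w-z/\langle z\rangle\big),$$
which has norm at least $0.8$.

If $\|z\|\ge4$, the gradient has the form $\alpha z-\alpha'w$ with $\alpha\ge1/\langle z\rangle$ and $\alpha'\ge0$. Here we used that $2w^Tz+11\ge0$ for $\|z\|\le5$. Suppose $K<1$. Then $2w^Tz<\langle z\rangle+1\le1.3\|z\|$, so the cosine of the angle between $z$ and $w$ is below $3/4$. The distance from $\alpha z$ to the ray $\mathbb R_+w$ is therefore at least $\alpha\|z\|\sqrt7/4>1/4$. This proves the case $k=0$.

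Now let $k\ge1$ and write $y=y_k$. The function $U-\gamma K$ depends on $y$ only through $\zeta$. With primes denoting derivatives in $\zeta$,
$$F:=-\partial_\zeta(U-\gamma K)=\sigma_1'(U_{\mathrm L}+\Delta_{k-1})+\sigma_2'(\gamma K_{\mathrm R}-U_{\mathrm R})+\mu'K_{\mathrm L}+\lambda_k'\ \ge\ \mu'K_{\mathrm L}+\lambda_k'\ \ge\ 0 .$$
The gradient in $y$ is $y/\langle y\rangle-F\nabla\zeta_v(y)$. Since $v^T\nabla\zeta_v\ge1$, this gradient has norm at least $1$ whenever $F\ge2$. Suppose the full gradient has norm at most $1/4$, and consider four cases.

- **$\zeta<-2$.** Since $\zeta\ge-1-3\|y\|$, we have $\|y\|>1/3$. Also $y^T\nabla\zeta_v(y)=\zeta+1/\langle y\rangle<0$. The radial component of the gradient in $y$ is thus at least $\|y\|/\langle y\rangle>1/4$, a contradiction.
- **$-2\le\zeta\le1$.** The gradient in the lower registers is $\nabla(W_{k-1}+U_{\mathrm L}-\mu(\zeta)K_{\mathrm L})$. By induction $K_{\mathrm L}=1$. Then $F\ge\mu'\ge2$, a contradiction.
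- **$1\le\zeta\le3\beta_k$.** Here $F\ge\Lambda-\|\mu'\|_\infty=2$, a contradiction.
- **$\zeta>3\beta_k$.** Here $\sigma_1=\sigma_2=1$ and $\mu=0$. The gradient in the lower registers is $\nabla(W_{k-1}+U_{\mathrm R}-\gamma K_{\mathrm R})$. By induction $K=K_{\mathrm R}=1$. ∎

We will use the following observation. Suppose finitely many smooth functions vanish outside pairwise disjoint open sets, and each obeys the same derivative bound on its own set. Then their sum obeys that bound everywhere. Indeed, the bound holds on the union of the sets and on the interior of its complement, and these two together are dense.

**Lemma 11** *The sets $\{t_i>0\}$ are pairwise disjoint, and $\|D^jt_i\|\le C$ for $j\le3$. Moreover $D^2U_{\rm root}$ is bounded and $\|D^3U_{\rm root}\|\le C$.*

**Proof** Since $(1-\sigma_1)\sigma_2=0$, the nodes of positive weight at any point form a path starting at the root. This gives the disjointness.

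For $1\le j\le3$ we have $\|D^j\zeta_v(y)\|\le C\langle y\rangle^{1-j}$, and $\zeta_v(y)\le\|y\|$ for unit $v$. Hence at height $k$ the $j$-th derivatives of $\sigma_1$ and $\sigma_2$ are at most $C\beta_k^{-j}$.

By Leibniz's rule, if $[0,1]$-valued factors have $j$-th derivatives at most $a_k^j$, their product has $j$-th derivative at most $(\sum_ka_k)^j$. Since $\beta_k$ grows geometrically, all flags and all $t_i$ have derivatives up to order three bounded by $C$. For the same reason, a weight at height $k$ satisfies $\|D^j\omega\|\le C\beta_k^{-j}$.

Unrolling (2), with $\nu$ ranging over the internal nodes, gives
$$-U_{\rm root}=\sum_it_i\,(2w_i^Tz+11)+\sum_\nu\omega_\nu\,\mu(\zeta_\nu)K_{\mathrm L(\nu)}+\sum_\nu\omega_\nu G_\nu .$$
Every term has a bounded second derivative. It remains to bound the third derivative of each sum.

In the first sum, the terms are nonzero on disjoint sets and have third derivatives at most $C$. The observation applies.

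The same is true of the second sum. To see the disjointness, suppose the term of $\nu$ is nonzero. Then $\zeta_\nu<2$, so the path of positive weights passes to $\mathrm L(\nu)$. As $K_{\mathrm L(\nu)}>0$, every internal node on the rightmost path from $\mathrm L(\nu)$ has $\sigma_2>0$, and hence $\mu=0$. So no lower term is nonzero.

For the third sum, let $\nu$ have height $k$. The function $G_\nu$ depends only on $y_k$, and its derivatives of orders $0,1,2,3$ are at most $C\beta_k^2,\ C\beta_k,\ C,\ C$. For a unit direction $e$ whose $y_k$-component is $e_k$, Leibniz's rule gives
$$|D^3(\omega_\nu G_\nu)[e,e,e]|\le C\|e_k\|^3+C/\beta_k .$$
By the observation, this also bounds the sum over all nodes of height $k$. Summing over $k$ gives a constant. ∎

**Proof of Proposition 4**

(i) and (ii). The $i$-th mask term in (3) vanishes outside $\{t_i>0\}$, and on that set $(t_i,z)\in\Omega$. By Lemma 11, the chain rule and the observation, the sum of the mask terms has value and gradient at most $C\eta$. Its second and third derivatives are at most $CS$.

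Fix $\eta$ so that this gradient bound is at most $1/8$. Then (ii) follows from Lemma 10 with $\gamma=0$.

The function $W_\ell$ is minimized at $0$ and has second and third derivatives at most $C$. Together with Lemma 11 and $-CT\le U_{\rm root}\le0$, this gives (i).

(iii) and (iv). Follow the path from leaf $i$ to the root. We show by induction that every flag on this path is zero, both identically in the construction of $\Phi^{(i)}$ and near a point $x$ as in (iv) in the construction of $\Phi$. This holds at the leaf. At an ancestor $j$ there are two cases.

- If $j\ge i$, leaf $i$ lies in the left subtree. Then $\zeta<0$ and $K_{\mathrm L}=0$, so (2) reduces to $U=U_{\mathrm L}$ and $K=0$.
- If $j<i$, leaf $i$ lies in the right subtree, and the left subtree contains only indices below $i$. Then $K=\sigma_2K_{\mathrm R}=0$. Both $\sigma_2$ and $U-\sigma_2U_{\mathrm R}$ are determined by data with indices below $i$.

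Thus the two root potentials agree near $x$, and so do all the weights. Every leaf $i'>i$ lies in the right subtree of an ancestor of the first kind, so $t_{i'}=0$ and its mask term vanishes. This proves (iv).

Let $\bar t_i$ be the function $t_i$ in the construction of $\Phi^{(i)}$. The only terms of $\Phi^{(i)}$ that involve data with indices at least $i$ are
$$-2\bar t_i\,w_i^Tz-2\psi_i(\bar t_i,z)=-2\Psi_i(\bar t_i,z).$$
This proves (iii). ∎

## Appendix C. Proofs of Lemmas 6 and 7

Suppose linear functionals of a Gaussian vector are chosen adaptively and observed. By induction on the observations, the posterior is the Gaussian law obtained by treating the realized functionals as fixed in advance. We may therefore compute the posterior covariance by conditioning on them in any order.

**Lemma 12** *Let $w\sim\mathcal N(0,I_p/p)$ be part of a Gaussian vector observed in this way, and let $\Sigma$ be the posterior covariance of $w$.*

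*(i) Each scalar observation lowers $\operatorname{tr}\Sigma$ by at most $1/p$.*

*(ii) If $\operatorname{tr}\Sigma\ge0.99$ for every transcript, then any $z$ computed from the transcript misses $w$ with probability at least $1-Ce^{-cp}$.*

**Proof** A scalar observation replaces $\Sigma$ by $\Sigma-uu^T\succeq0$ for some vector $u$. Hence $\|u\|^2\le\|\Sigma\|\le1/p$, which is (i).

Let $\hat w$ be the posterior mean. Given the transcript, $w-\hat w\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I/p$. We apply Bernstein's inequality to the two squared norms below, and the Gaussian tail bound to the two inner products. With probability at least $1-Ce^{-cp}$,
$$\|w\|^2\le1.01,\qquad\|w-\hat w\|^2\ge0.98,$$
$$\hat w^T(w-\hat w)\ge-0.01\|\hat w\|,\qquad z^T(w-\hat w)\le0.01\|z\| .$$
Expanding $\|w\|^2$, the first three inequalities give $\|\hat w\|^2-0.02\|\hat w\|\le0.03$. So $\|\hat w\|\le0.19$, and the fourth inequality gives $w^Tz\le0.2\|z\|$. ∎

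**Proof of Lemma 6**

**Construction.** Let $h=h_0/m$, where $h_0\in(0,1)$ is an absolute constant chosen below. The functions
$$b_j(u)=\chi(u/h-j+1)-\chi(u/h-j),\qquad j\in\mathbb Z,$$
are nonnegative, sum to $1$, and each has integral $h$. At any point, all but at most two of them vanish together with all their derivatives.

Draw $w\sim\mathcal N(0,I_p/p)$. Independently, draw standard Gaussians $\xi_{a,j}$ for $a\in\{-1,1\}^p$ and $j\in\mathbb Z$. Only finitely many of these affect the function on $\Omega$. Define $Z_a:\mathbb R\to\mathbb R$ by
$$Z_a''=\sum_j\xi_{a,j}b_j,\qquad Z_a(0)=Z_a'(0)=0 .$$
With $\kappa^2=1000\,m\,2^p/p$, the mask is
$$\psi(t,z)=\frac{\kappa}{2^{p+1}}\sum_a\big[Z_a(a^Tz+t)-Z_a(a^Tz-t)\big].$$
It is smooth and vanishes at $t=0$.

**Part (ii).** Put $P_a(u)=\frac12(a^Tw)u^2+\kappa Z_a(u)$. Since $\sum_aaa^T=2^pI$,
$$\Psi(t,z)=\frac1{2^{p+1}}\sum_a\big[P_a(a^Tz+t)-P_a(a^Tz-t)\big].$$
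Since $\sum_jb_j=1$,
$$P_a''=\sum_jY_{a,j}b_j,\qquad\text{where } Y_{a,j}=a^Tw+\kappa\xi_{a,j}.$$
So the derivatives of $\Psi$ of order at least two at one point are determined by at most four of the numbers $Y_{a,j}$ for each $a$. We reveal all these numbers at every curvature probe, which only adds information. Beyond them, a probe reveals a single linear functional of $(w,\xi)$, namely $\Psi(t,z)$ or $\partial_t\Psi(t,z)$.

Condition first on the revealed $Y_{a,j}$. There are at most $4m$ for each $a$, so the precision matrix of $w$ is at most
$$pI+\frac{4m}{\kappa^2}\sum_aaa^T=1.004\,pI .$$
Now condition on the remaining scalars, of which there are at most $p/1000$. By Lemma 12(i),
$$\operatorname{tr}\Sigma\ge1/1.004-0.001>0.99 .$$
Lemma 12(ii) completes this part.

**Part (i).** We use a standard bound for Gaussian processes. Let $X$ be a continuous centered Gaussian process on a subset of the ball of radius $7$ in $\mathbb R^{2p+2}$. Suppose that, for some $A\ge1$,
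$$\mathbb EX(\pi)^2\le V,\qquad\mathbb E(X(\pi)-X(\pi'))^2\le VA\|\pi-\pi'\| .$$
For $\alpha\le2$, the covering number at canonical radius $\alpha\sqrt V$ is at most $(CA/\alpha^2)^{2p+2}$. Dudley's entropy bound and the Borell–TIS inequality [2, Theorems 1.3.3 and 2.1.1] then give
$$\sup|X|\le C\sqrt{Vp\log(2A)}\quad\text{with probability at least }1-2e^{-p}.\tag{8}$$

Write $\bar a=(1,a)$ and $Z(u)=\kappa2^{-p}\sum_aZ_a(\bar a^Tu)$ for $u\in\mathbb R^{p+1}$. Then $\psi(t,z)=\frac12[Z(t,z)-Z(-t,z)]$. It therefore suffices to bound, for $k=1,2,3$, $\|u\|\le6$ and $\|e\|=1$, the processes
$$X_k(u,e)=D^kZ(u)[e,\dots,e]=\kappa2^{-p}\sum_aZ_a^{(k)}(\bar a^Tu)\,(\bar a^Te)^k .$$
The $Z_a$ are independent. So the variance of $X_k$, or of one of its increments, is $1000m/p$ times the average over $a$ of the corresponding variance for $Z_a^{(k)}(\bar a^Tu)(\bar a^Te)^k$.

For real $s,s'$,
$$\mathbb E(Z_a'(s)-Z_a'(s'))^2=\sum_j\Big(\int_s^{s'}b_j\Big)^2\le h|s-s'| .$$
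In particular $\mathbb EZ_a'(s)^2\le h|s|$. For $k=2,3$, the bounds $|b_j^{(i)}|\le Ch^{-i}$ give
$$\mathbb EZ_a^{(k)}(s)^2\le Ch^{-2},\qquad\mathbb E(Z_a^{(k)}(s)-Z_a^{(k)}(s'))^2\le Ch^{-4}|s-s'|^2 .$$
By Khintchine's inequality, the average of $|\bar a^Ty|^i$ over $a$ is at most $C\|y\|^i$ for $i\le8$ and all $y$. Varying $u$ and $e$ in turn and applying Hölder's inequality, we obtain the hypotheses of (8) with
$$V=\frac{Cmh}p,\quad A=1\quad(k=1),\qquad\qquad V=\frac{Cm}{ph^2},\quad A=h^{-2}\quad(k=2,3).$$
These constants do not depend on $h_0$. Hence, with probability at least $1-6e^{-p}$, on $\Omega$ we have
$$\|\nabla\psi\|\le C\sqrt{h_0},\qquad\|D^2\psi\|,\ \|D^3\psi\|\le C\sqrt m\,h^{-1}\sqrt{\log(2/h)} .$$
Choose $h_0$ so that the first bound is at most $\eta$. The second is then at most $Cm^{3/2}\sqrt{\log(2m)}$. Finally, $0.9\le\|w\|\le1.1$ with probability at least $1-Ce^{-cp}$. ∎

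**Proof of Lemma 7** Choose a unit vector $w$ orthogonal to the prescribed vectors and to the $z$-components of all probes. Let $h=\eta/(12m)$. Let $E$ be the set of reals within $2h$ of $t$ or $-t$ for some curvature probe $(t,z)$. Its measure is at most $8mh$.

Let $\varphi_h$ be a fixed even smooth probability density on $[-1,1]$, rescaled to $[-h,h]$. Define $P$ by
$$P''=1-\mathbb 1_E*\varphi_h,\qquad P(0)=P'(0)=0 .$$
Then $P$ is even, and it is affine near the $t$-coordinate of each curvature probe. Set
$$\Psi(t,z)=\tfrac12\big[P(t+w^Tz)-P(t-w^Tz)\big].$$
At every probe $w^Tz=0$, so $\Psi=\partial_t\Psi=0$ there. Near a curvature probe $\Psi$ is affine, so its higher derivatives vanish too.

The mask $\psi=\Psi-t\,w^Tz$ is given by the same formula with $P$ replaced by the even function $Q(u)=P(u)-u^2/2$. In particular $\psi(0,\cdot)=0$. We have
$$|Q'|\le8mh,\qquad|Q''|\le1,\qquad|Q'''|\le C/h .$$
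Hence $\|\nabla\psi\|\le8\sqrt2\,mh\le\eta$ and $\|D^2\psi\|,\|D^3\psi\|\le Cm$. ∎

## Appendix D. Proof of Theorem 8

The upper bounds are Proposition 1. For the lower bounds, we treat the output as one more value query. We may assume that the algorithm respects its budget on every sequence of answers, by stopping it otherwise. Taking $C_0$ large makes $n$ as large as needed. Put $B=\lfloor n/2000\rfloor$.

**Step 1: the bound $cn$.** Let $w\sim\mathcal N(0,I_n/n)$ and $\Phi(z)=\frac12\|z\|^2-w^Tz$. Hessians reveal nothing about $w$, and each value reveals one linear functional of it. By Lemma 12, the output of an algorithm of cost at most $B$ misses $w$ with probability at least $1-Ce^{-cn}$.

With the same probability $0.9\le\|w\|\le1.1$. In that case, a point with $\|\nabla\Phi(z)\|=\|z-w\|\le1/8$ has
$$w^Tz\ge\|z\|\big(\|z\|-\tfrac18\big)>\|z\|/2,$$
so it does not miss $w$. The function $\phi(x)=8\epsilon\alpha\,\Phi(x/\alpha)$ with $\alpha=\Delta/(5\epsilon)$ then satisfies Assumption 1. Averaging over $w$ gives $\mathsf D\ge\mathsf R\ge cn$.

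**Step 2: parameters and scaling.** Let $m=\lceil B/\rho\rceil$, so that $m\le n/\rho$. Let $S$ be the bound of Lemma 6 in the randomized case, and the bound $Cm$ of Lemma 7 in the deterministic case. In view of Step 1, it suffices to prove the lower bound $cnN/\sqrt S$.

For $S$-admissible keys, let $C_1S$ be the Lipschitz constant in Proposition 4(i), and set
$$\phi(x)=8\epsilon\alpha\,\Phi(x/\alpha),\qquad\alpha=\sqrt{8C_1S\epsilon/L_H}.$$
The Hessian of $\phi$ is bounded and $L_H$-Lipschitz. Its $\epsilon$-stationary points correspond to the points with $\|\nabla\Phi\|\le1/8$. Its initial gap is at most $C_2T\sqrt S\,\epsilon^{3/2}/\sqrt{L_H}$ for an absolute $C_2\ge1$. So $\phi$ satisfies Assumption 1 whenever $T\le N/(C_2\sqrt S)$.

If $N<C_2\sqrt S$, Step 1 already gives the claim. Otherwise let $T=2^\ell$ be the largest power of two not exceeding $N/(C_2\sqrt S)$, and put
$$d=\lceil8\ln(20T^2n)\rceil,\qquad p=n-\ell d .$$
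Since $T\le N$ and $n\ge C_0\log^2(2+N)$, we have $p\ge n/2$ for large $C_0$. In particular $B\le p/1000$.

We show that cost $TB-1$ does not suffice to find a point with $\|\nabla\Phi\|\le1/8$. This gives the bound $cnN/\sqrt S$.

Assign a query to *stage* $i$ if the total cost up to and including it lies in $((i-1)B,iB]$. Counting the output, there are at most $T$ stages. Each contains at most $B$ queries, of which at most $m$ are Hessian queries. We also use the spherical cap bound: a fixed vector fails to miss a uniformly random unit vector in $\mathbb R^d$ with probability at most $e^{-d/8}$.

**Step 3: randomized algorithms.** Draw the keys from Lemma 6 and the $v_j$ uniformly from the unit sphere, all independently. Fix the algorithm's random seed. Consider the *simulated run*, in which the queries of stage $i$ are answered from $\Phi^{(i)}$.

By Proposition 4(iii), the queries of stages $1,\dots,j$ in this run are independent of $v_j$. So the probability that, for some $j$, one of them fails to miss $v_j$ is at most $T^2Be^{-d/8}\le1/20$.

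Next condition on the data with indices below $i$. These determine the simulated run before stage $i$. By Proposition 4(iii) and (4), each query of stage $i$ is then computed from at most $B$ probes of $\Psi_i$, at most $m$ of them curvature probes. By Lemma 6(ii), it misses $w_i$ except with probability $Ce^{-cn}$.

Take a union bound over all queries, and include the event that some key is not admissible. The total probability is at most $CTBe^{-cn}$, which is at most $1/20$ because $\log T\le\sqrt{n/C_0}$.

Thus, with probability at least $0.9$, all keys are admissible and, for every $i$, each query of stage $i$ misses $w_i$ and all $v_j$ with $j\ge i$. On this event, Proposition 4(iv) and induction on the queries show that the simulated run is the true run on $\Phi$. Its output has $K_{\rm root}=0$, so the gradient norm there exceeds $1/8$ by Proposition 4(ii).

Averaging over the seed, there is a fixed admissible instance on which the algorithm fails with probability at least $0.9$.

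**Step 4: deterministic algorithms.** We choose the data one stage at a time. Suppose the data with indices below $i$ are fixed. Answer the queries of stage $i$ from the function $A_i$ of Proposition 4(iii), that is, as if every probe returned zero.

When the stage ends, Lemma 7 supplies an admissible key for which these probes do return zero, with $w_i$ orthogonal to the $z$-components of all queries of the stage. The answers given are then those of $\Phi^{(i)}$, and these queries miss $w_i$.

If $i<T$, also choose a unit vector $v_i$ that is missed by every query made so far. Such a vector exists because $TBe^{-d/8}<1$.

After all $T$ stages, some of which may be empty, Proposition 4(iv) shows that every answer agrees with the single function $\Phi$. It also shows that the output has $K_{\rm root}=0$. By Proposition 4(ii), the algorithm fails on $\Phi$.

All the functions constructed are $C^\infty$, and a curvature probe determines every derivative of $\Phi^{(i)}$ of order at least two at the query point. This proves the last assertion of the theorem. ∎
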